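# Every Compact Set in $\mathbb R^n$, $n\ge 2$, Is the Reachable Set of a Smooth Differential Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the reachable sets of fixed-time differential games with $C^\infty$ dynamics and strongly convex velocity sets. For $n\ge2$, every compact $K\subset\mathbb R^n$ is the reachable set of some unit ball in an autonomous game of this kind. The states from which the target is reached with a margin may form any open subset $O$ of $K$. A single game, autonomous if $n\ge3$, produces all compact subsets of the unit ball as the center of the target runs over a segment. For $n\ge3$, every pair $O\subset K$ in the unit ball also arises in a time-dependent game with state-independent dynamics, from one fixed target that is a finite union of balls.

*Keywords:* Differential game, game reachable set, strong convexity, weak convexity, Minkowski sum, Minkowski difference, viscosity solution.

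*2020 Mathematics Subject Classification:* 49N70, 52A20, 49L25.

## 1. Introduction

Polyak [10] proved that a $C^{1,1}$ mapping takes small balls centered at a regular point to convex sets. Ivanov [7] obtained nonlocal versions of this principle and extended them to nonlinear Minkowski sums $f(S,U)$. If $S$ is weakly convex, $U$ is strongly convex and the parameters are suitably related, then $f(S,U)$ is weakly convex, with an explicit estimate of its radius. These estimates were aimed at differential games, whose reachable sets arise by alternating sums and differences, as in Pontryagin's construction [11]. They led in [8] to sufficient conditions for game reachable sets to be smooth.

The estimates give no information once the radius of weak convexity is used up, although the game may continue. This leaves the following question: "Which sets are game reachable sets when the dynamics and the target are smooth and the velocity sets are strongly convex, but no relation between their parameters is imposed?"

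For one player there are strong restrictions. Under suitable assumptions the attainable set has the interior sphere property, as shown by Cannarsa and Frankowska [4]. For two players some degeneracies are known. Fronts may develop an interior, see Barles, Soner and Souganidis [2]. For Hamilton–Jacobi equations, Bianchini, Dutta and Nguyen [3] constructed a solution with Lipschitz data whose gradient does not have bounded variation. Tran and Yu [12] recently found nowhere differentiable solutions of a stationary equation. These works do not determine which sets can evolve from a smooth one, and we know of no earlier answer to that question.

We show that for $n\ge2$ the only restriction is compactness, even if the game is autonomous and the target is a unit ball (Theorem 4.2). We also prescribe the open set of states from which the target is reached with a margin. As a result, the closure of any nonempty bounded open set occurs stably with respect to the target. The dependence on the center of the target, within a compact subset of a hyperplane, is equally arbitrary for time-dependent games. This yields a universal game (Corollary 4.3). For $n\ge3$ the dynamics need not depend on the state at all, if it may depend on time and the target is a fixed finite union of balls (Theorem 5.3).

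The difficulty is that smooth dynamics can distinguish points at distance $\delta$ only through velocities smaller than every power of $\delta$. We therefore separate two tasks. First, a Minkowski sum followed by a Minkowski difference doubles the density of a lattice of tiny convex bodies. These operations do not depend on the state and have size $O(\delta)$ in every $C^m$ norm. Second, arbitrarily small corrections remove or enlarge individual bodies. When the dynamics does not depend on the state, we bend the lattice so that each body is identified by its own contact normal. The rule for refining the bent lattice resembles the circle-reproducing subdivision schemes surveyed in [5].

Section 2 defines the games and reduces their construction to sequences of Minkowski operations. Section 3 contains the two main lemmas. Nonlinear games are treated in Section 4 and linear games in Section 5.

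## 2. Auxiliary notions and results

We write $B_r(c)$ for the closed ball in $\mathbb R^n$, $h_A$ for the support function of $A$, and $sd(x,M)=d(x,M)-d(x,\mathbb R^n\setminus M)$ for the signed distance. The *Minkowski difference* is $A\overset{*}{-}C=\{x: x+C\subset A\}$. A set is *strongly convex* with radius $r$ if it is an intersection of closed balls of radius $r$. A *strictly convex body* is a compact convex set with nonempty interior in which the midpoint of any two distinct points is interior.

Consider the game
$$\dot x=Rv-a(t,x,u),\qquad u,v\in B_1(0),\quad t\in[0,1], \tag{1}$$
where $R>0$. We call it *regular* if the following conditions hold:

- $a$ is $C^\infty$ and is bounded together with each of its derivatives;
- $\|\mathcal D_ua-R\,\mathrm{Id}\|\le R/2$;
- each set $a(t,x,B_1(0))$ is strongly convex with radius $2R$.

In particular, $a(t,x,\cdot)$ is bi-Lipschitz and covering, as in [7]. The game is *autonomous* if $a$ does not depend on $t$, and *linear* if $a$ does not depend on $x$.

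For a nonempty compact target $M$ put
$$V_M(x_0)=\inf\sup\min\{sd(x(1),M),1\},\qquad x(0)=x_0 .$$
The infimum is over nonanticipative strategies for $u$ and the supremum is over measurable controls $v$. The *game reachable set* and the *strict game reachable set* are
$$W(M)=\{V_M\le0\},\qquad W^\circ(M)=\{V_M<0\}.$$

**Remark 2.1.** The set $W(M)$ is compact and $W^\circ(M)$ is an open subset of it. The function $(c,x)\mapsto V_{B_1(c)}(x)$ is continuous.

A Hamiltonian $H(t,x,p)$ is called *smooth* if it is positively homogeneous of degree one in $p$, is $C^\infty$ for $p\ne0$, and the norms
$$\|H\|_m=\max_{|\alpha|\le m}\ \sup_{t,\,x,\,\|p\|=1}|\partial^\alpha H|$$
are finite for all $m$. The problem
$$w_t+H(t,x,\mathcal D_xw)=0,\qquad w(0,x)=\min\{sd(x,M),1\} \tag{2}$$
then has a unique bounded uniformly continuous viscosity solution [1, 6].

**Proposition 2.2.** *For every smooth $H$ there is a regular game such that $V_M=w(1,\cdot)$ for all targets $M$. It is autonomous if $H$ does not depend on $t$, and linear if $H$ does not depend on $x$.*

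**Proof.** Take a smooth function $\phi$ with compact support in $(0,\infty)$ and $\phi(1)=1$. Put
$$a(t,x,u)=Ru+\phi(\|u\|)\,\nabla_pH(1-t,x,u).$$
For large $R$ this is a diffeomorphism in $u$ with the required derivative bound, and both functions $R\|p\|\pm H(1-t,x,p)$ are convex in $p$. Let $U_\pm$ be the sets with these support functions.

The map $a(t,x,\cdot)$ takes the unit sphere onto $\partial U_+$, and hence the unit ball onto $U_+$. The set $U_+=B_{2R}(0)\overset{*}{-}U_-$ is strongly convex with radius $2R$. Finally,
$$\min_u\max_v\langle p,Rv-a\rangle=\max_v\min_u\langle p,Rv-a\rangle=-H(1-t,x,p).$$
By the theorem of Evans and Souganidis [6], the value function is the viscosity solution of the Isaacs equation. After time reversal this is (2). □

Let $h(x,p)$ be a smooth Hamiltonian that is convex in $p$, and let $F(x)$ be the compact convex set with support function $h(x,\cdot)$. Denote by $\mathcal A(x)$ the compact set attainable from $x$ in unit time by $\dot x\in F(x)$. We associate two *steps* with $h$, each acting on functions and on sets:
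$$\begin{aligned}
&\text{expansion:}&& Tw(x)=\min\{w(y):x\in\mathcal A(y)\},&& T(S)=\textstyle\bigcup_{y\in S}\mathcal A(y);\\
&\text{contraction:}&& Tw(x)=\max\{w(y):y\in\mathcal A(x)\},&& T(S)=\{x:\mathcal A(x)\subset S\}.
\end{aligned}$$
If $F$ is constant, these steps give $S+F$ and $S\overset{*}{-}F$.

A *block* is a finite composition of steps. Its *range* is the sum of their norms $\|h\|_0$. For a block $T$ and a continuous function $w$,
$$\{Tw\le\gamma\}=T(\{w\le\gamma\}),\qquad \{Tw<\gamma\}=T(\{w<\gamma\}).$$
If the range is at most $r$, then $Tw(x)\ge\min_{B_r(x)}w$, and $T$ is local:
$$x\in T(S),\quad S\cap B_r(x)\subset S'\quad\Longrightarrow\quad x\in T(S'). \tag{3}$$
A sequence of blocks $T_k$ is *admissible* if the number of steps in $T_k$ is bounded and, for each $m$, these steps satisfy $\|h\|_m=O(2^{-k})$.

**Proposition 2.3.** *For an admissible sequence $T_0,T_1,\dots$ there is a smooth Hamiltonian $H$, vanishing for $t\notin[0,1]$, such that for every target the solution of (2) satisfies*
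$$w(1,\cdot)=\lim_{k\to\infty}T_k\cdots T_0\,w(0,\cdot)\quad\text{uniformly}.$$
*Any translation that preserves all the steps also preserves $H$.*

**Proof.** Number the steps consecutively as $h_1,h_2,\dots$. For each $m$, the norms $\|h_j\|_m$ decrease geometrically. Choose smooth functions $\alpha_j\ge0$ with integral one, supported in $(1-\frac1j,1-\frac1{j+1})$, whose derivatives of order $m$ are $O(j^{2m+2})$. Put $H=\sum_j\pm\alpha_j(t)h_j(x,p)$, with the plus sign for expansions. This Hamiltonian is smooth.

On the $j$-th interval, (2) is the Bellman equation of a one-player problem. By dynamic programming and uniqueness [1], its solution operator is the $j$-th step. The uniform continuity of $w$ completes the proof. □

**Proposition 2.4.** *Let $Y$ be a ball centered at $0$ in a linear subspace, and let $\eta>0$. There is a compact convex set $Y^\eta$ with smooth support function such that*
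$$Y\subset Y^\eta\subset\operatorname{conv}(Y\cup B_\eta(0)).$$

**Proof.** Take a smooth even convex function $\mu$ that is constant near $0$ and equals $|s|$ for $|s|\ge1$. Put
$$h(p)=\eta\|p\|\,\mu\Big(\frac{h_Y(p)}{\eta\|p\|}\Big).$$
The function $(s,t)\mapsto t\mu(s/t)$ is convex and nondecreasing in both variables for $s\ge0$, $t>0$. Hence $h$ is convex. It is smooth, and $h_Y(p)\le h(p)\le\max\{h_Y(p),\eta\|p\|\}$. □

**Remark 2.5.** Let $J$ be a strictly convex body. If $J$ contains two different translates of a ball, then their middle translate lies in $\operatorname{int}J$. Thus $J$ has a unique largest inscribed ball $B_\sigma(o)$. For any point $z$ and $0<s<\sigma$, the set $J\overset{*}{-}B_s(o-z)$ is a strictly convex body with $z$ in its interior. Its interior is $(\operatorname{int}J)\overset{*}{-}B_s(o-z)$, and it shrinks to $\{z\}$ as $s\to\sigma$.

## 3. Minkowski operations on discrete sets

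A *thickening of size $\beta$* of a finite set $Z$ is a union of disjoint strictly convex bodies $Q_z$, $z\in Z$, with $z\in\operatorname{int}Q_z$ and $Q_z\subset B_\beta(z)$.

A block $T$ *stably transforms* $Z$ into a finite set $Z'$ if $T(Z)=Z'$ and for every $\varepsilon>0$ there is $\beta>0$ with the following property. For each thickening $X$ of $Z$ of size $\beta$, the set $T(X)$ is a thickening of $Z'$ of size $\varepsilon$, and $T(\operatorname{int}X)=\operatorname{int}T(X)$. Stable transformation is preserved under composition and does not depend on the scalar product.

Fix a vector $b\ne0$ and numbers $\rho,\eta>0$. Let $A$ be a convex body with smooth support function and positive principal radii of curvature such that $A-A=B_\rho(0)$. Put
$$I=[-b/2,b/2]^\eta,\qquad T(S)=(S+A)\overset{*}{-}I .$$
We call $(x,x')\in Z\times Z$ a *pair* if $\|x'-x-b\|=\rho$. Its *direction* and its *offspring* are
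$$\nu=\frac{x'-x-b}{\rho},\qquad z=x+\frac b2+\nabla h_A(\nu).$$

**Lemma 3.1.** *Assume that $(Z-Z)\cap\operatorname{int}B_\rho(b)=\emptyset$. Assume also that for every pair the ball $B_\eta(z)$ lies in the interiors of $x+A$ and $x'+A$.*

(i) *$T(Z)$ is the set of all offspring.*

(ii) *If $Z$ is finite and different pairs have different offspring, then $T$ stably transforms $Z$ into $T(Z)$.*

(iii) *Assume in addition that the directions of different pairs are neither equal nor opposite. Then there are smooth functions $\psi_z$, homogeneous of degree zero, with the following property. Let $X$ be a thickening of $Z$, and write $T(X)=\bigcup_zJ_z$. If the size of $X$, the numbers $s_z\ge0$ and the vectors $y_z$ are sufficiently small, then*
$$h_A(p)-\sum_z\psi_z(p)\big(s_z\|p\|+\langle y_z,p\rangle\big)$$
*is the support function of a convex body $A'$, and*
$$(X+A')\overset{*}{-}I=\bigcup_z\big(J_z\overset{*}{-}B_{s_z}(y_z)\big).$$
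*The same formula holds with $\operatorname{int}X$ and $\operatorname{int}J_z$ in place of $X$ and $J_z$.*

**Proof.** Let $S$ be a union of convex sets $Q_x$, $x\in Z$, and put
$$J_{x,x'}=(Q_x+A+b/2)\cap(Q_{x'}+A-b/2).$$
Since $\pm b/2\in I$, every point of $T(S)$ lies in some $J_{x,x'}$. Conversely,
$$I\subset\operatorname{conv}(\{-b/2\}\cup B_\eta(0))\ \cup\ \operatorname{conv}(\{b/2\}\cup B_\eta(0)).$$
Hence $y\in J_{x,x'}$ belongs to $T(S)$ whenever $B_\eta(y)$ lies in both $Q_x+A$ and $Q_{x'}+A$.

(i): Let $Q_x=\{x\}$. Then $J_{x,x'}\ne\emptyset$ if and only if $x'-x-b\in A-A$, which by assumption means that $(x,x')$ is a pair. In that case the only representation of $\rho\nu$ as a difference of two points of $A$ is $\nabla h_A(\nu)-\nabla h_A(-\nu)$. So $J_{x,x'}=\{z\}$, and $z\in T(Z)$ by the second assumption.

(ii): Let the size of the thickening tend to zero. By compactness, $J_{x,x'}$ becomes empty if $(x,x')$ is not a pair, and shrinks to $\{z\}$ if it is. In the latter case it is a strictly convex body with $z$ in its interior, and the criterion above eventually applies to all its points. Replacing each $Q_x$ by its interior replaces each $J_{x,x'}$ by its interior.

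(iii): Choose even functions $\psi_z$ with disjoint supports on the unit sphere, each equal to one near the corresponding $\pm\nu$. For small parameters, $A'$ is convex and close to $A$. So is the body $A_z$ defined by $A=A_z+B_{s_z}(y_z)$. For both $A'$ and $A_z$, the set $J_{x,x'}$ of the pair producing $z$ lies in an arbitrarily small neighborhood of $z$. As in (ii), $(X+A')\overset{*}{-}I$ is the union of the sets $J_{x,x'}$ formed with $A'$, taken over all pairs.

Near $z$, the sets $Q_x+A'+b/2$ and $Q_x+A_z+b/2$ coincide. Indeed, their support functions agree near $\nu$. The supporting inequalities for the remaining unit normals hold strictly in a fixed neighborhood of $z$, because $\nu$ is the only unit normal to $x+A+b/2$ at $z$. The same argument applies to $x'$ and $-\nu$.

Thus we may compute $J_{x,x'}$ with $A_z$ instead of $A'$. Since $Q+A_z=(Q+A)\overset{*}{-}B_{s_z}(y_z)$ for compact convex $Q$, the result is $J_z\overset{*}{-}B_{s_z}(y_z)$. Passing to interiors gives the last assertion. □

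**Example 3.2.** Let $n\ge2$ and let $\Lambda$ be a lattice with basis $b_1,\dots,b_n$. Choose the scalar product in which this basis is orthogonal, $\|b_1\|=2$, and $\|b_i\|=20$ for $i\ge2$. Take
$$b=b_1/2+b_2/5,\qquad\rho=\sqrt{17},\qquad A=B_{\rho/2}(0),\qquad\eta=1.$$
The only lattice points in $B_\rho(b)$ are $0$ and $b_1$, and both lie on its boundary. The offspring of a pair is its midpoint, and $1+\eta<\rho/2$. So $T$ stably transforms each finite $Z\subset\Lambda$ into
$$Z\cup\{x+b_1/2:\ x,\ x+b_1\in Z\}.$$

Apply this to each coordinate direction and rescale. We obtain an admissible sequence of state-independent blocks $L_k$, $k\ge1$, that stably transform $Z_{k-1}$ into $Z_k$, where
$$Z_k=2^{-k}\mathbb Z^n\cap[-N,N]^n \tag{4}$$
and $N$ is any positive integer.

The next lemma passes from thickenings to the limit set.

**Lemma 3.3.** *Let $f,g:\mathbb R^n\to[0,\infty)$ be $1$-Lipschitz, and suppose that $O=\{g>0\}$ is contained in $K=\{f=0\}$. Let $r_k=2^{-k}r_0>0$. Let $X_k$ be a thickening of size $r_k/4$ of a finite set $Z_k$ with $K\subset Z_k+B_{r_k}(0)$.*

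*Let $T_0,T_1,\dots$ be admissible, with $T_0(M)=X_0$ and $T_0(\operatorname{int}M)=\operatorname{int}X_0$. Assume that for $k\ge1$ the range of $T_k$ is at most $r_k$ and*
$$X_k\cap\{f\le r_k\}\ \subset\ T_k(X_{k-1})\ \subset\ \big(X_k\cap\{f\le2r_k\}\big)\cup\{g\ge r_k\}, \tag{5}$$
$$\big(\operatorname{int}X_k\cap\{f\le r_k\}\big)\cup\big(X_k\cap\{g\ge2r_k\}\big)\ \subset\ T_k(\operatorname{int}X_{k-1}). \tag{6}$$
*Then the game given by Propositions 2.2 and 2.3 satisfies $W(M)=K$ and $W^\circ(M)=O$.*

**Proof.** Put $w_k=T_k\cdots T_0w(0,\cdot)$ and $S_k=\{w_k\le0\}$. Then $S_0=X_0$. We claim that
$$S_k\subset\big(X_k\cap\{f\le2r_k\}\big)\cup\{g\ge r_k\}\qquad\forall k\ge1. \tag{7}$$
Let $x\in S_k$ and $g(x)<r_k$. Then $g<r_{k-1}$ on $B_{r_k}(x)$, so by induction $S_{k-1}\cap B_{r_k}(x)\subset X_{k-1}$. Now (3) and (5) give (7).

Let $x\notin K$. For large $k$ we have $f(x)>3r_k$, so $w_k>0$ on $B_{r_k}(x)$ by (7). The later blocks have total range at most $r_k$. Hence $V_M(x)\ge\min_{B_{r_k}(x)}w_k>0$.

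Let $x\notin O$. The open ball of radius $r_k$ about $x$ is not covered by the small disjoint bodies forming $X_k$, and $g<r_k$ on it. By (7) it contains a point where $w_k>0$. Hence $V_M(x)\ge0$.

Let $x\in K$. By (3) and (5), for every set $S$,
$$S\supset X_{k-1}\cap B_{r_{k-1}}(x)\quad\Longrightarrow\quad T_k(S)\supset X_k\cap B_{r_k}(x). \tag{8}$$
The sets $X_k\cap B_{r_k}(x)$ are nonempty, so $V_M(x)\le0$. By (6), implication (8) also holds with the interiors of $X_{k-1}$ and $X_k$. Therefore $w_k<0$ on $\operatorname{int}X_k\cap B_{r_k}(x)$ for all $k$.

Finally, let $x\in O$ and choose $k\ge1$ with $g(x)\ge3r_k$. The last conclusion for $k-1$, together with (3) and (6), gives $w_k<0$ on the compact set $X_k\cap B_{r_k}(x)$. Thus $w_k\le-\gamma$ there for some $\gamma>0$. Applying (8) to the sets $\{w_j\le-\gamma\}$, $j\ge k$, we get $V_M(x)\le-\gamma$. □

## 4. Reachable sets of nonlinear games

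**Lemma 4.1.** *Let $n\ge2$, let $\omega$ be a unit vector, and put $E=\omega^\perp$. Let $Z$ be a finite set on which $\langle\omega,\cdot\rangle$ is injective, and let $\beta>0$. There is a block $T_0$, invariant under translations in $E$, such that $X=T_0(B_1(0))$ is a thickening of $Z$ of size $\beta$ and $T_0(\operatorname{int}B_1(0))=\operatorname{int}X$.*

**Proof.** Write $x=y+\xi\omega$ with $y\in E$. Choose $\lambda>1$ so that the numbers $\xi_z=\langle\omega,z\rangle/\lambda$ lie in $(-\frac12,\frac12)$. Take a smooth positive function $\varphi_0$, constant outside $[-2,2]$, such that
$$\varphi_0(\xi)=\sqrt{1-\xi^2}+(\xi-\xi_z)^2\quad\text{near each }\xi_z$$
and $\varphi_0(\xi)>\sqrt{1-\xi^2}$ at all points of $[-1,1]$ other than the $\xi_z$. Put $\varphi=\varphi_0-\varepsilon$ with small $\varepsilon>0$.

Let $Y=E\cap B_1(0)$. Choose $\eta$ so small that $\|y\|+(2+\operatorname{lip}\varphi)|\xi|\le1$ on $Y^\eta$. We claim that contraction with $F(x)=\varphi(\xi)Y^\eta$ takes $B_1(0)$ to
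$$\{|\xi|\le1,\ \|y\|\le\sqrt{1-\xi^2}-\varphi(\xi)\}=\bigcup_{z\in Z}\{\|y\|+(\xi-\xi_z)^2\le\varepsilon\}. \tag{9}$$
Motions parallel to $E$ show that no other point survives.

For the converse, put $\varrho(\xi)=\sqrt{1-\xi^2}$ for $|\xi|\le3/5$ and $\varrho(\xi)=2-2|\xi|$ otherwise. This function is $2$-Lipschitz, and $\|y\|\le\varrho(\xi)$ implies $x\in B_1(0)$. Along any trajectory of $\dot x\in F(x)$, $t\in[0,1]$, the quantity
$$\|y\|-\varrho(\xi)+(1-t)\varphi(\xi)$$
has derivative at most $\|\dot y\|+(2+\operatorname{lip}\varphi)|\dot\xi|-\varphi(\xi)\le0$. So trajectories starting in (9) end in $B_1(0)$. The same argument with strict inequalities applies to the open ball.

The sets in (9) are strictly convex bodies about the points $\xi_z\omega$. We move them by two flows, which are expansions with single-valued $F$ depending only on $\xi$. The first multiplies $\xi\in[-1,1]$ by $\lambda$. The second has a velocity in $E$ that equals $z-\langle\omega,z\rangle\omega$ near $\xi=\langle\omega,z\rangle$. For small $\varepsilon$ both flows are affine on each body, and the result is the required thickening. □

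For $\mathcal K\subset\mathbb R^n\times\mathbb R^n$ we write $\mathcal K_c=\{x:(c,x)\in\mathcal K\}$.

**Theorem 4.2.** *Let $n\ge2$, and let $D$ be a nonempty compact subset of a linear hyperplane in $\mathbb R^n$. Let $\mathcal K\subset D\times\mathbb R^n$ be compact, and let $\mathcal O\subset\mathcal K$ be relatively open in $D\times\mathbb R^n$.*

(i) *There is a regular game such that*
$$W(B_1(c))=\mathcal K_c,\qquad W^\circ(B_1(c))=\mathcal O_c\qquad\forall c\in D.$$

(ii) *If $D$ lies in a linear subspace of dimension $n-2$, there are an autonomous regular game and a vector $c_0$ such that*
$$W(B_1(c+c_0))=\mathcal K_c,\qquad W^\circ(B_1(c+c_0))=\mathcal O_c\qquad\forall c\in D.$$

*In particular, taking $D=\{0\}$, every pair of an open set $O$ and a compact set $K\supset O$ is the pair of reachable sets of a unit ball in an autonomous regular game.*

**Proof.** In case (i), let $E$ be a hyperplane containing $D$ and let $\pi$ be the identity. In case (ii), choose $E\supset D$ and a unit vector $e\in E$ orthogonal to $D$, and let $\pi$ be the orthogonal projection along $e$. Choose orthonormal coordinates in which the unit normal $\omega$ of $E$ has rationally independent components. Then $\langle\omega,\cdot\rangle$ is injective on $\mathbb Q^n$. Consequently,
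$$(c,z)\mapsto\pi(z+c)\quad\text{is injective on }D\times\mathbb Q^n. \tag{10}$$

Take $N$ with $x-c\in[-N,N]^n$ for all $(c,x)\in\mathcal K$. Let $Z_k$ and $L_k$ be as in Example 3.2. Choose $r_0\ge\sqrt n$ so that the range of $L_k$ is at most $r_k/2$, where $r_k=2^{-k}r_0$. Put
$$f_c(x)=\min\{1,d((c,x),\mathcal K)\},\qquad g_c(x)=d\big((c,x),(D\times\mathbb R^n)\setminus\mathcal O\big).$$
Then $\{f_c=0\}=\mathcal K_c$ and $\{g_c>0\}=\mathcal O_c$.

*Cutoff functions.* Fix $k\ge1$. By (10) and compactness, there are $\gamma_k\in(0,r_k/4)$ and smooth compactly supported functions $\chi^-,\chi^+$ of $\pi x$, with values in $[0,1]$, such that the following holds. For all $c\in D$ and $z\in Z_k$, on the ball $B_{\gamma_k}(z+c)$,
$$\begin{aligned}
&\chi^-=0\ \text{ if }f_c(z+c)\le\tfrac54r_k,&&\chi^-=1\ \text{ if }f_c(z+c)\ge\tfrac74r_k,\\
&\chi^+=0\ \text{ if }g_c(z+c)\le\tfrac54r_k,&&\chi^+=1\ \text{ if }g_c(z+c)\ge\tfrac74r_k.
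\end{aligned}$$
After decreasing $\gamma_k$, choose smooth functions $\psi_z$ of $\langle\omega,x\rangle$, with values in $[0,1]$ and disjoint compact supports, such that $\psi_z=1$ on $B_{\gamma_k}(z)+E$.

Choose $\varepsilon_k\in(0,\gamma_k/9)$ so small that every function
$$h(x,p)=\sum_{z\in Z_k}\psi_z(x)\Big(\big[s_z(1-\chi^+)+2\sigma_z\chi^-\big]\|p\|+\langle y_z,p\rangle\Big) \tag{11}$$
with $s_z,\sigma_z,\|y_z\|\in[0,\varepsilon_k]$ satisfies $\|h\|_k\le2^{-k}$. Then choose $\beta_{k-1}\in(0,r_{k-1}/4)$ so that $L_k$ takes thickenings of $Z_{k-1}$ of size $\beta_{k-1}$ to thickenings of size $\varepsilon_k$, and interiors to interiors. We make these choices for all $k$ before constructing any thickening.

*The blocks.* Lemma 4.1 provides $T_0$ and a thickening $X_0$ of $Z_0$ of size $\beta_0$. Suppose that $X_{k-1}$, of size $\beta_{k-1}$, has been constructed. Write $L_k(X_{k-1})=\bigcup_zJ_z$. Let $B_{\sigma_z}(o_z)$ be the largest ball in $J_z$, and put $y_z=o_z-z$. By Remark 2.5 there are $s_z\in(0,\sigma_z)$ such that the bodies
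$$Q_z=J_z\overset{*}{-}B_{s_z}(y_z) \tag{12}$$
form a thickening $X_k$ of $Z_k$ of size $\beta_k$. Let $T_k$ be $L_k$ followed by the contraction (11). This sequence is admissible, and the range of $T_k$ is at most $r_k/2+4\varepsilon_k\le r_k$.

Fix $c\in D$. The set $T_k(X_{k-1}+c)$ is a union of pieces $P_z\subset B_{5\varepsilon_k}(z+c)$. Trajectories of the last step that start in such a ball stay in $B_{\gamma_k}(z+c)$. There the velocity set is a ball with center $y_z$, whose radius is the expression in square brackets in (11). Let $P_z^\circ$ denote the corresponding piece of $T_k(\operatorname{int}X_{k-1}+c)$. We have four implications.

- If $f_c(z+c)\le\frac54r_k$, the radius is at most $s_z$. So $P_z\supset Q_z+c$ and $P_z^\circ\supset\operatorname{int}Q_z+c$.
- If $f_c(z+c)\ge\frac74r_k$, the radius is at least $2\sigma_z$. So $P_z=\emptyset$.
- If $g_c(z+c)\le\frac54r_k$, the radius is at least $s_z$. So $P_z\subset Q_z+c$.
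- If $g_c(z+c)\ge\frac74r_k$, then $f_c(z+c)=0$ and the radius is zero. So $P_z^\circ=\operatorname{int}J_z-y_z+c\supset Q_z+c$.

Since $\gamma_k<r_k/4$, these imply (5) and (6) for $f_c$, $g_c$ and $X_k+c$. The blocks do not depend on $c$. Lemma 3.3 therefore proves (i).

*The autonomous case.* In case (ii) all steps, and hence the Hamiltonian $H$ of Proposition 2.3, are invariant under translations along $e$. We use the coordinate $\langle e,x\rangle$ as a clock.

Let $w$ solve (2) with $M=B_1(c)$, and extend it to be constant in $t$ on each side of $[0,1]$. Since $H$ vanishes there, $w$ is a viscosity solution for all $t$. Velocities are bounded, so there is $\alpha>0$ such that $w(t,x)=1$ whenever $\|x\|\ge\alpha$, for all $c\in D$. Fix $L>2\sup\|\nabla_pH\|$ and put
$$\kappa=2\alpha+L,\qquad\tau(x)=\frac{\langle e,x\rangle-\alpha}{L},\qquad\hat w(t,x)=w(\tau(x),x-\kappa te).$$
The choice of $\alpha$ and $\kappa$ gives
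$$\hat w(0,x)=w(0,x),\qquad\hat w(1,x)=w(1,x-\kappa e). \tag{13}$$

Let $s(x,p)$ be the unique root of $Ls=H(\tau(x),x,p+se)$. Since $\|p+se\|\ge\frac23\|p\|$, the implicit function theorem shows that
$$\hat H(x,p)=\kappa\big(\langle e,p\rangle+s(x,p)\big)$$
is a smooth Hamiltonian.

The functions $w$ and $\hat w$ differ by an invertible affine change of variables. Suppose a test function for $w$ has time derivative $-Ls'$ and gradient $p+s'e$. The corresponding test function for $\hat w$ has time derivative $-\kappa(\langle e,p\rangle+s')$ and gradient $p$. On these test functions the left-hand sides of the equations with $H$ and $\hat H$ are, respectively,
$$H(\tau(x),x,p+s'e)-Ls'\qquad\text{and}\qquad\kappa(s-s').$$
They have the same sign, because the first decreases strictly in $s'$ and vanishes at $s'=s$. Thus $\hat w$ solves (2) with the autonomous Hamiltonian $\hat H$. By (13) and Proposition 2.2, translating the resulting game by $c_0=-\kappa e$ proves (ii). □

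By Remark 2.1, the assumptions on $\mathcal O$ and $\mathcal K$ are also necessary.

**Corollary 4.3.** *For $n\ge2$ there are a regular game and a segment in $\mathbb R^n$ such that every compact subset of $B_1(0)$ equals $W(B_1(c))$ for some $c$ in this segment. For $n\ge3$ the game can be chosen autonomous.*

**Proof.** The nonempty compact subsets of $B_1(0)$ form a compact metric space under the Hausdorff distance. This space is a continuous image of the Cantor set [9]. Place a Cantor set in a segment $D$ through the origin, and let $c\mapsto\mathcal K_c$ be such a surjection. Put $\mathcal K_c=\emptyset$ at the other points of $D$. Then $\mathcal K$ is compact, and Theorem 4.2 applies with $\mathcal O=\emptyset$. □

**Example 4.4.** Let $O$ be a nonempty bounded open set and $K=\overline O$. For instance, $O$ may be a planar domain bounded by a Jordan curve of positive area. Take the autonomous game and the ball $B_1(c_0)$ from Theorem 4.2, and put $V=V_{B_1(c_0)}$. If $B_{1-\varepsilon}(c_0)\subset M\subset B_{1+\varepsilon}(c_0)$, then
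$$\{V\le-\varepsilon\}\subset W(M)\subset\{V\le\varepsilon\}.$$
Both bounds converge to $K$ in the Hausdorff distance as $\varepsilon\to0$. So $K$ is stable under perturbations of the target.

## 5. Reachable sets of linear games

In a linear game the correction (11) is not available. We use Lemma 3.1(iii) instead, so the pairs must have different directions. We arrange for their differences to lie on a small circle.

Let $n\ge3$ and let $q_1,\dots,q_n$ be an orthonormal basis. For $r\in[0,1]$ put
$$d=3q_1+q_2,\qquad\Gamma=\{d+y:\ y\in\operatorname{span}\{q_1,q_3\},\ \|y\|=r\},$$
$$b=d-\alpha q_2,\qquad\rho=\sqrt{\alpha^2+r^2}.$$
Here $\alpha=(10-r^2)/2$ in the *keeping* case and $\alpha=4$ in the *discarding* case. In both cases $\Gamma\subset\partial B_\rho(b)$. The origin lies on $\partial B_\rho(b)$ in the keeping case and outside $B_\rho(b)$ in the discarding case.

**Lemma 5.1.** *There is $\kappa\in(0,\frac14)$ with the following property. If $r\le\kappa$ and $\theta,\tau\in[\frac12-\kappa,\frac12+\kappa]$, then there is a body $A$ such that the assumptions of Lemma 3.1 hold, with $\eta=1/10$, for every $Z$ satisfying*
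$$(Z-Z)\cap B_\rho(b)\subset\Gamma\cup\{0\}. \tag{14}$$
*A pair with $x'-x\in\Gamma$ has offspring*
$$x+\theta(x'-x)+(\tau-\theta)d. \tag{15}$$
*In the keeping case, the pair $(x,x)$ has offspring $x$. The norms $\|h_A\|_m$ and $\|h_I\|_m$ are bounded independently of $r,\theta,\tau$.*

**Proof.** Let $\psi$ be smooth and homogeneous of degree zero. On the unit sphere, let it equal one on $B_{1/4}(q_2)$ and zero outside $B_{1/2}(q_2)$. Put
$$h_0(p)=\psi(p)\Big((\theta-\tfrac12)\big(\rho\|p\|+\langle b,p\rangle\big)+(\tau-\theta)\langle d,p\rangle\Big),$$
$$h_A(p)=\frac\rho2\|p\|+h_0(p)-h_0(-p).$$
For small $\kappa$ this is the support function of a body with positive radii of curvature that contains $B_{1.9}(0)$. Moreover $A-A=B_\rho(0)$.

A pair with $x'-x\in\Gamma$ has direction $\nu$ close to $q_2$. Hence
$$\nabla h_A(\nu)=\frac\rho2\nu+(\theta-\tfrac12)(\rho\nu+b)+(\tau-\theta)d,$$
which gives (15). The direction of $(x,x)$ is close to $(-3q_1+4q_2)/5$. Near this vector $h_A=\rho\|p\|/2$, so the offspring is $x$.

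Since $\|d\|/2<1.6$, for small $\kappa$ every offspring is within $1.7$ of both members of its pair. This verifies the condition on $\eta$. The bounds follow from the formula for $h_A$ and the formula in Proposition 2.4. □

**Lemma 5.2.** *Let $n\ge3$. There are closed discrete sets $\Sigma_k$, numbers $r_k=2^{-k}r_0>0$, and an admissible sequence of state-independent blocks $L_k$, $k\ge1$, with the following properties.*

(i) *$\Sigma_k+B_{r_k}(0)=\mathbb R^n$, the range of $L_k$ is at most $r_k/2$, and $L_k(\Sigma_{k-1})=\Sigma_k$.*

(ii) *$L_k$ stably transforms every finite $Z\subset\Sigma_{k-1}$ into $L_k(Z)$. It is a composition of operations from Lemma 3.1, each satisfying the assumptions of part (ii) on the finite set to which it is applied. The last one also satisfies those of part (iii).*

**Proof.** Fix a linear functional $\ell$ such that $\ell(e_1),\dots,\ell(e_n),2\pi$ are rationally independent. Then $\exp(\mathrm i\ell)$ is injective on $\mathbb Q^n$. We shall choose a real linear embedding $\iota:\mathbb C\to\mathbb R^n$. At a dyadic scale $\delta$, a point $y\in\mathbb Q^n$ with *amplitude* $\zeta\in\mathbb C$ will represent
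$$\delta y+\iota\big(\zeta\exp(\mathrm i\delta\ell(y))\big). \tag{16}$$
Our aim is to halve one basis vector of a lattice, starting and ending with a common amplitude for all points.

*The cosets.* Let $\Lambda$ be one of the $n$ lattices with basis $e_1/2,\dots,e_{i-1}/2,e_i,\dots,e_n$. Put $e=e_i$ and let $j$ be another vector of this basis. Let $Y_0\subset\mathbb Q^n$ be a coset of $\Lambda$. For a large even integer $N$ put $\tau_1=\frac12-\frac1N$ and $\tau_2=\tau_3=\tau_4=\frac12$. Define
$$d_1=Ne+j,\qquad d_2=\tau_1j,\qquad d_3=\tau_1j+e,\qquad d_4=e/2,$$
$$Y_m=\{y+\tau_md_m:\ y,\ y+d_m\in Y_0\cup\dots\cup Y_{m-1}\},\qquad m=1,\dots,4.$$
Comparing the coordinates along $e$ and $j$ gives
$$Y_1=Y_0+\tau_1j,\qquad Y_2=Y_0+\frac{\tau_1}2j,\qquad Y_3=Y_2+\frac e2,\qquad Y_4=(Y_2\cup Y_3)+\frac e4.$$
For $m=1$ both $y$ and $y+d_m$ lie in $Y_0$. For $m=2,3$ we have $y\in Y_0$ and $y+d_m\in Y_1$. For $m=4$ both lie in $Y_2\cup Y_3$. The set $Y_4$ is a coset of the lattice obtained by halving $e$.

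Let $\Delta_m$ be the set of differences of points of $Y_0\cup\dots\cup Y_{m-1}$. It is closed, discrete, rational and independent of the choice of $Y_0$. Furthermore,
$$\Delta_m\cap[0,d_m]=\{0,d_m\}. \tag{17}$$
For $m=1$ this holds because $d_1$ is primitive, and for $m=2$ because $\tau_1<1-\tau_1$. For $m=3$ and $m=4$, the coordinates along $e$ of points of $\Delta_m$ lie in $\mathbb Z$ and $\frac12\mathbb Z$, respectively.

*The amplitudes.* Suppose $y$ and $y+d_m$ have amplitudes $\zeta'$ and $\zeta''$. Apply rule (15) at scale $\delta$, with $d=d_m$, $\tau=\tau_m$ and $\theta=\theta_m$. The result represents $y+\tau_md_m$ with amplitude
$$(1-\theta_m)\zeta'\exp\big(-\mathrm i\delta\tau_m\ell(d_m)\big)+\theta_m\zeta''\exp\big(\mathrm i\delta(1-\tau_m)\ell(d_m)\big). \tag{18}$$
Let $Y_0$ have amplitude $\zeta\ne0$, and take $\theta_1=\tau_1$. Then $Y_1$ has amplitude $\lambda\zeta$, where
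$$\lambda=1-\sigma\delta^2+O(\delta^3),\qquad\sigma=\tfrac12\tau_1(1-\tau_1)\ell(d_1)^2.$$
For $m=2,3$ put $a_m=\ell(d_m)/2$. By (18), the amplitude of $Y_m$ divided by $\zeta$ is
$$1+\mathrm i\delta a_m(2\theta_m-1)-\delta^2\big(a_m^2/2+\sigma\theta_m\big)+O(\delta^3).$$

We require these two amplitudes to be equal. This is a system of two real linear equations for $\theta_2,\theta_3$. Divide its imaginary part by $\delta$ and its real part by $\delta^2$. As $\delta\to0$, we obtain a system that is nonsingular because $\sigma(a_3-a_2)\ne0$. Its solution is
$$\theta_2=\frac12+\frac{a_3(a_2+a_3)}{2\sigma},\qquad\theta_3=\frac12+\frac{a_2(a_2+a_3)}{2\sigma}.$$
As $N\to\infty$, the numbers $a_m$ stay bounded and $\sigma\to\infty$. Fix $N>1/\kappa$ so that these values are within $\kappa/2$ of $\frac12$ for all $n$ lattices. For all sufficiently small $\delta$, the exact system then has a solution within $\kappa$ of $\frac12$.

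Take $\theta_4=\frac12$. Then $Y_4$ has a common amplitude. All amplitudes that occur are $\zeta(1+O(\delta))$.

*The scalar products.* There are now finitely many vectors $d=d_m$. Choose $q$ with rationally independent coordinates. Since $n\ge3$, it lies in no plane spanned by rational vectors, so
$$\operatorname{span}\{d,q\}\cap\mathbb Q^n\subset\mathbb Rd. \tag{19}$$
Choose $q'$ outside all these planes. For each $d$, complete $q,d,q'$ to a basis by vectors $q'_4,\dots,q'_n$. Use the scalar product with orthonormal basis
$$q_1=q,\qquad q_2=d-3q,\qquad q_3=\varepsilon q',\qquad q_i=\varepsilon q'_i\quad(i\ge4).$$
Put $\iota(\zeta)=(\operatorname{Re}\zeta)q+\varepsilon(\operatorname{Im}\zeta)q'$. In each of these scalar products, $\iota$ is an isometry onto $\operatorname{span}\{q_1,q_3\}$.

For small $\varepsilon$ and $r$, the set $B_\rho(b)$ lies in an arbitrarily small neighborhood, in the original norm, of the fixed planar disc
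$$\{d-5q_2+sq_1+tq_2:\ s^2+t^2\le25\}.$$
This disc meets $\mathbb Rd$ in $[0,d]$. By (17) and (19), it has positive distance from $\Delta_m\setminus\{0,d\}$. Fix $\varepsilon$ so that, for small $r$, the sets $B_\rho(b)$ remain uniformly separated from $\Delta_m\setminus\{0,d\}$.

After division by $\delta$, the difference of the points representing $y$ and $y'$ is
$$y'-y+O\big(|\zeta|(1+\|y'-y\|)\big),$$
uniformly for small $\delta$. So if $|\zeta|$ is small, different $y$ represent different points, and such a difference can lie in $B_\rho(b)$ only when $y'-y\in\{0,d\}$. For $y'-y=d$ it equals
$$d+\iota\Big(\frac{\zeta''\exp(\mathrm i\delta\ell(d))-\zeta'}{\delta}\,\exp(\mathrm i\delta\ell(y))\Big). \tag{20}$$
In each of the four operations, $\zeta'$ and $\zeta''$ do not depend on $y$. The vectors (20) therefore lie on one circle $\Gamma$ of radius $r=O(|\zeta|)$. This proves (14).

Apply Lemma 5.1 at scale $\delta$, in the keeping case for $m=1,2,3$ and in the discarding case for $m=4$. These four operations take the set representing $Y_0$ to the set representing $Y_4$. In each of them different pairs have different offspring. For $m=4$ we have $\zeta'=\zeta''\ne0$, so (20) is injective in $y\in\mathbb Q^n$. Hence the directions of the pairs are distinct. They are all close to $q_2$, so no two are opposite.

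*Iteration.* Let $L_k$ perform these operations for all $n$ lattices at scale $\delta_{k-1}$, where $\delta_k=2^{-k}\delta_0$. It takes the set $\Sigma_{k-1}$, representing a coset of $\mathbb Z^n$ at scale $\delta_{k-1}$, to a set $\Sigma_k$ of the same form at scale $\delta_k$.

The amplitude is multiplied by $1+O(\delta_k)$. Thus, if $\delta_0$ and the initial amplitude are small, all amplitudes remain small and nonzero. The map $x\mapsto x+\iota(\zeta\exp(\mathrm i\ell(x)))$ is then a bi-Lipschitz bijection of $\mathbb R^n$ with uniform constants. So $\Sigma_k$ is closed, discrete and $O(\delta_k)$-dense.

The steps have norms $O(\delta_k)$ by Lemma 5.1, and a large $r_0$ gives (i). The hypotheses verified above pass to subsets, which gives (ii). □

**Theorem 5.3.** *Let $n\ge3$. There is a finite union $M$ of disjoint closed balls with the following property. For every compact $K\subset B_1(0)$ and every open $O\subset K$ there is a linear regular game such that*
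$$W(M)=K,\qquad W^\circ(M)=O.$$

**Proof.** In the notation of Lemma 5.2, put
$$Z_0=\Sigma_0\cap B_{1+2r_0}(0),\qquad Z_k=L_k(Z_{k-1}).$$
By (3) and induction, $Z_k\supset\Sigma_k\cap B_{1+2r_k}(0)$. Hence $B_1(0)\subset Z_k+B_{r_k}(0)$.

For each $k\ge1$, fix the functions $\psi_z$ of Lemma 3.1(iii) for the last operation of $L_k$. Choose $\beta_{k-1}\in(0,r_{k-1}/4)$ so small that the following holds for every thickening $X$ of $Z_{k-1}$ of size $\beta_{k-1}$. Write $L_k(X)=\bigcup_zJ_z$, and let $B_{\sigma_z}(o_z)$ be the largest ball in $J_z$ for the scalar product of the last operation. Then:

- Lemma 3.1(iii) applies with $y_z=o_z-z$ and any radii in $[0,2\sigma_z]$;
- the resulting change of $h_A$ has norm $\|\cdot\|_k$ at most $\min\{2^{-k},r_k/2\}$;
- $J_z-y_z\subset B_{r_k/4}(z)$ in the original norm.

These choices do not depend on $O$ or $K$.

Put $M=X_0=Z_0+B_{\beta_0}(0)$, decreasing $\beta_0$ if necessary so that the balls are disjoint. Let $T_0$ be the identity. Given $X_{k-1}$, choose $s_z\in(0,\sigma_z)$ so that the bodies (12) form a thickening $X_k$ of $Z_k$ of size $\beta_k$.

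Put $f=\min\{1,d(\cdot,K)\}$ and $g=d(\cdot,\mathbb R^n\setminus O)$. Let $T_k$ be the block $L_k$ with its last expansion corrected as in Lemma 3.1(iii), using the vectors $y_z$ and the radii
$$s_z'=\begin{cases}2\sigma_z,& f(z)\ge\frac32r_k,\\ 0,& g(z)\ge\frac32r_k,\\ s_z,&\text{otherwise.}\end{cases}$$
The first two cases exclude each other. In the first case, the piece of $T_k(X_{k-1})$ at $z$ is empty. In the second, the piece of $T_k(\operatorname{int}X_{k-1})$ contains $Q_z$. In the third, these two pieces are $Q_z$ and $\operatorname{int}Q_z$. All pieces lie in $B_{r_k/4}(z)$, so (5) and (6) hold.

The sequence $T_k$ is admissible and state-independent, and the range of $T_k$ is at most $r_k$. Lemma 3.3 and Propositions 2.2 and 2.3 complete the proof. □

**Remark 5.4.** In a linear game the reachable set of a convex target is convex (see [11]). So the dependence on the state cannot be removed from Theorem 4.2, and the target in Theorem 5.3 cannot be a single ball. We do not know whether Theorem 5.3 holds for $n=2$, or for games that are both linear and autonomous.
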